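Claude

*Autonomous unpublished manuscript*

УДК 519.21

# THE ORDER OF THE CRITICAL SMALL PARAMETER FOR STOCHASTIC APPROXIMATION WITH BOUNDED MEASURABLE REGRESSION AND IMPULSIVE MARKOV PERTURBATIONS

We study the continuous stochastic approximation procedure with a small parameter $\varepsilon$ and a bounded Borel regression function. The Markov switching is uniformly ergodic with spectral gap $\lambda$, the impulses are balanced Lévy noises with finite variance and exponents $\psi_x$, and the Robbins–Monro gain satisfies $a'/a\to0$. Put $\kappa=\inf_{x,\theta}(\lambda+\operatorname{Re}\psi_x(\theta))/|\theta|$. We prove that the procedure follows the averaged system with a drift error $O(\varepsilon/\kappa)$, uniformly in the dimension. It converges for $\varepsilon$ below an explicit multiple of $\kappa$, provided that the decrease of a Lyapunov function dominates the irregular part of the regression up to a constant factor. For finite irreducible chains with at least three states, convergence can fail above another multiple of $\kappa$. The counterexample depends on time in general and is autonomous for symmetric impulses. For these chains, a positive threshold uniform over the class exists exactly when every $\operatorname{Re}\psi_x$ grows at least linearly.

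**Key words:** *stochastic approximation procedure, Markov process, impulsive perturbation, measurable regression function, critical parameter.*

**Introduction.** The Robbins–Monro stochastic approximation procedure (SAP) [1; 2] locates the root of a regression function from noisy observations. When the observations are switched by a fast Markov process and perturbed by impulses, the continuous SAP in $R^d$ has the form

$$du^\varepsilon(t)=a(t)\left[C\left(t,u^\varepsilon(t),x(t/\varepsilon^4)\right)dt+\varepsilon\,d\eta^\varepsilon(t)\right]. \tag{1}$$

Here $x(t)$ is a Markov jump process in a standard phase space $X$ with the generator

$$Q\varphi(x)=q(x)\int_XP(x,dy)[\varphi(y)-\varphi(x)],\qquad \bar q=\sup_x q(x)<\infty .$$

We assume that it is uniformly ergodic: its transition probabilities tend to a nondegenerate distribution $\pi$ in total variation, uniformly in the initial state. Write $\Pi\varphi=\int\varphi\,d\pi$ and $\varphi^\perp=\varphi-\Pi\varphi$. The spectral gap $\lambda$ is the best constant in the inequality

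$$-\langle Q\varphi,\varphi\rangle_\pi\ge\lambda\|\varphi^\perp\|_\pi^2,\qquad \varphi\in L^2(\pi). \tag{2}$$

It is positive, because $\|Q\varphi\|_\pi^2\le-2\bar q\langle Q\varphi,\varphi\rangle_\pi$ and the potential operator of $Q$ is bounded in $L^2(\pi)$ by interpolation.

The convergence theorem of Chabanyuk and Semenyuk [3] concerns (1) with an autonomous, three times differentiable regression function. It states that exponential stability of the averaged system, together with bounds on derivatives, gives convergence for all $\varepsilon$ below some unspecified $\varepsilon_0$. Its method is singular perturbation [4]. We ask what determines $\varepsilon_0$, and whether the impulses can take the place of the derivatives.

Known results for discontinuous regression, obtained in discrete time, either keep some regularity or weaken the limit. Fort, Moulines, Schreck and Vihola [5] require the $\pi$-mean oscillation over a ball of radius $\delta$ to be $O(\delta^\alpha)$. This excludes a jump shared by a set of states of positive measure. Nguyen and Yin [6] assume that the discontinuous term lies, up to a negligible error, in a set-valued map independent of the noise. Yaji and Bhatnagar [7] average set-valued maps over $\pi$. The resulting inclusion can be much larger than the averaged system. Discontinuity across a manifold is considered in [8].

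We show that, away from the root, no regularity is needed if the impulses are active enough, and we find the order of the largest admissible $\varepsilon_0$.

**Impulsive Perturbation Process.** Let $\eta^\varepsilon(t)=\varepsilon^2Z(t/\varepsilon^4)$, which is the scaling of [3]. In the state $x$, the process $Z$ has independent increments with the exponent

$$\psi_x(\theta)=-i\theta\cdot b(x)+\tfrac12\theta\cdot\Sigma(x)\theta+\int_{R^d}\left(1-e^{i\theta\cdot v}+i\theta\cdot v\right)\Gamma(dv;x).$$

We assume finite variance and the balance condition:

$$\sup_x\Big(|b(x)|+\operatorname{tr}\Sigma(x)+\int|v|^2\,\Gamma(dv;x)\Big)<\infty,\qquad \Pi b=0. \tag{3}$$

Solutions are understood in the weak sense. After the change of time $t\mapsto\varepsilon^4t$, the solution and $(x,Z)$ are adapted to some filtration $(\mathcal F_t)$ in which $x$ is Markov and

$$E\left[e^{i\theta\cdot(Z_t-Z_s)}\,\middle|\,\mathcal F_s\vee\mathcal G\right]=\exp\Big(-\int_s^t\psi_{x_r}(\theta)\,dr\Big),\qquad \mathcal G=\sigma(x_r,\ r\ge0). \tag{4}$$

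Uniqueness is not assumed. Define

$$\kappa=\inf_{x,\ \theta\ne0}\frac{\lambda+\operatorname{Re}\psi_x(\theta)}{|\theta|},\qquad \kappa^+=\inf_{x,\ \theta\ne0}\frac{\lambda+|\psi_x(\theta)|}{|\theta|}. \tag{5}$$

These numbers coincide for symmetric impulses.

**Stochastic Approximation Procedure behaviour.** Throughout, $C$ is Borel, and its mean $\widehat C(u)=\Pi C(t,u,\cdot)$ does not depend on $t$. The averaged system is $\dot u=\widehat C(u)$. The gain is positive, continuously differentiable, and satisfies

$$\int_0^\infty a(t)\,dt=\infty,\qquad \int_0^\infty a^2(t)\,dt<\infty,\qquad a'(t)/a(t)\to0. \tag{6}$$

**Theorem 1.** *Let $|C|\le M$, $\kappa>0$ and $\delta>240\,\varepsilon M^2/\kappa$. Then every solution of (1) satisfies, with probability 1,*

$$\limsup_{s\to\infty}\ \sup_{t\ge s}\left(\Big|u^\varepsilon(t)-u^\varepsilon(s)-\int_s^ta(r)\widehat C(u^\varepsilon(r))\,dr\Big|-\delta\int_s^ta(r)\,dr\right)\le0 .$$

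*If $4\varepsilon M\le\kappa$, a solution exists for every initial value.*

For convergence we use a Lyapunov function $V\in C^2(R^d)$ with bounded first and second derivatives and $V(0)=0$, and a bounded uniformly continuous function $W$. Both are nonnegative and bounded away from zero outside each neighbourhood of the origin. The conditions are:

- **C1:** $\nabla V(u)\cdot\widehat C(u)\le-W(u)$.
- **C2:** $|C(t,u,x)|\le M$.
- **C3:** $C=\widehat C(u)+C_0(u,x)+C_1(t,u,x)$, where $\Pi C_0=0$, the function $C_0$ is bounded and uniformly continuous in $u$ uniformly in $x$, and $|\nabla V(u)\cdot C_1(t,u,x)|\le L\,W(u)$.

For example, let $C$ be bounded and autonomous, with $|\nabla V|=O(|u|\wedge1)$ and $W\asymp|u|^2\wedge1$. Then C3 holds with $C_0=C(0,x)-\widehat C(0)$ as soon as $|C(u,x)-C(0,x)|\le\mathrm{const}\cdot|u|$. This imposes continuity only at the root.

**Theorem 2.** *Let C1–C3 hold, and let either $L=0$ or $120\,\varepsilon ML<\kappa$. Then every solution of (1) satisfies*

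$$P\Big\{\lim_{t\to\infty}u^\varepsilon(t)=0\Big\}=1 .$$

The case $L=0$ is classical and needs no small parameter. In general the restriction on $\varepsilon$ has the right order.

**Theorem 3.** *Let $x(t)$ be a finite irreducible chain with at least three states. There are constants $K_0,L_0$, depending only on $\min_x\pi(x)$ and $\bar q/\lambda$, with the following properties.*

*(i) Let $\varepsilon M>K_0\kappa$. Then there are a unit vector $\xi$ and a $C^\infty$ regression function satisfying C1–C3 with the constants $M,L_0$, such that for every gain with (6) and $a'/a^2\to0$*

$$P\Big\{\lim_{t\to\infty}|u^\varepsilon(t)|=\infty\Big\}\to1\quad\text{as}\quad \xi\cdot u^\varepsilon(0)\to\infty .$$

*(ii) If $\varepsilon M>K_0\kappa^+$, this function can be chosen independent of $t$.*

*(iii) Let $\Sigma=0$, $\int|v|\,\Gamma(dv;x)<\infty$ and $b(x)=\int v\,\Gamma(dv;x)$ for all $x$, as for compound Poisson impulses. Then one function independent of $t$ serves for all $\varepsilon>0$.*

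The gains $a(t)=(1+t)^{-\varrho}$ with $1/2<\varrho<1$ are admissible here. Part (iii) applies to impulses of the form used in [3].

Let $\varepsilon^*(M,L)$ be the supremum of those $\varepsilon_0\ge0$ for which every solution tends to $0$ almost surely, whenever $\varepsilon<\varepsilon_0$ and (6) and C1–C3 hold. Theorems 2 and 3 give the main conclusion.

**Corollary.** *For a finite irreducible chain with at least three states, any impulses satisfying (3), any dimension, and $L\ge L_0$,*

$$\frac{\kappa}{120\,ML}\le\varepsilon^*(M,L)\le\frac{K_0\,\kappa}{M}.$$

*In particular, $\varepsilon^*>0$ if and only if $\liminf_{|\theta|\to\infty}\operatorname{Re}\psi_x(\theta)/|\theta|>0$ for every $x$. If $|\operatorname{Im}\psi_x|\le\Lambda(\lambda+\operatorname{Re}\psi_x)$ for all $x$, the same holds for the class of autonomous regression functions, with $(1+\Lambda)K_0$ in place of $K_0$.*

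For instance, let $\operatorname{Re}\psi_x(\theta)\asymp|\theta|^2\wedge|\theta|^\alpha$, as for truncated stable impulses, and let $\lambda\ge1$. Then $\kappa\asymp\lambda^{1-1/\alpha}$ for $1\le\alpha\le2$, and $\kappa=0$ for $\alpha<1$. At the Cauchy index $\alpha=1$, speeding up the chain does not change the order of the threshold.

The proofs adapt several known ideas. Linear growth of $\operatorname{Re}\psi$ is the familiar borderline for equations with measurable drift [9]. Lemmas 1 and 4 are auxiliary and follow Krylov's method [10], whose Fourier version for Lévy noise appears in Kurenok's work [11]. The central step is Lemma 2. For Brownian noise independent of the switching, a comparable bound follows from Girsanov's theorem, which is not available for an arbitrary drift added to pure jump noise. We use instead a Feynman–Kac functional and the spectral gap, as in the theory of hydrodynamic limits [12]. The counterexample is a ratchet in the sense of [13].

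From now on we work in the fast time. Put $u_t=u^\varepsilon(\varepsilon^4t)$ and $\gamma_t=\varepsilon^3a(\varepsilon^4t)$, and rescale the time argument of $C$. Then

$$du_t=\gamma_t\left[\varepsilon C(t,u_t,x_t)\,dt+dZ_t\right]. \tag{7}$$

The function $\gamma$ satisfies (6), and $\varepsilon\gamma_t\,dt$ is the image of $a(t)\,dt$. The letter $K$ denotes constants that may change from line to line. We write $\hat f(\theta)=\int e^{i\theta\cdot y}f(y)\,dy$.

In Lemmas 1 and 2 we assume $\kappa>0$ and consider

$$Y_t=Y_0+\int_0^t\beta_s\,ds+\int_0^t\rho_s\,dZ_s,\qquad |\beta_s|\le B,\quad \tfrac12\le\rho_s\le1. \tag{8}$$

Here $B>0$, $Y_0$ is $\mathcal F_0$-measurable, $\beta$ is progressively measurable, and $\rho$ is deterministic.

**Lemma 1.** *Let $B\le\kappa/4$. Almost surely, the conditional law of $Y_t$ given $\mathcal G$ has a density $g_t$ for almost every $t$, and*

$$\int_0^\infty t^de^{-4\lambda t}\|g_t\|_{L^2}^2\,dt\le K(d,\kappa,\lambda).$$

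**Proof.** Convolve the measures $e^{-2\lambda t}P(Y_t\in dy\,|\,\mathcal G)$ and $e^{-2\lambda t}E[\beta_t;Y_t\in dy\,|\,\mathcal G]$ with a Gaussian kernel. Call the results $f_t$ and $j_t$. Then $|j_t|\le Bf_t$, and Itô's formula gives

$$\partial_t\hat f=-\big(2\lambda+\psi_{x_t}(\rho_t\theta)\big)\hat f+i\theta\cdot\hat j .$$

By (5), the real part of the bracket is at least $w=\lambda+\kappa|\theta|/2$. Since $|\theta|\le2w/\kappa$,

$$\partial_t|\hat f|^2\le-w|\hat f|^2+4w\kappa^{-2}|\hat j|^2 .$$

Multiply by $t^d/w$ and integrate by parts:

$$\int_0^\infty t^d|\hat f|^2dt\le\frac dw\int_0^\infty t^{d-1}|\hat f|^2dt+\frac4{\kappa^2}\int_0^\infty t^d|\hat j|^2dt .$$

Split the first integral on the right at $t=2d/w$ and use $|\hat f|\le1$. The corresponding term is then at most $\frac12\int t^d|\hat f|^2dt+(2d)^dw^{-d-1}$.

The quantity $I=\iint t^d|\hat f|^2\,dt\,d\theta$ is finite because of the convolution, and $w^{-d-1}$ is integrable over $R^d$. Plancherel's theorem therefore gives $I\le I/2+K+I/4$. Let the variance of the kernel decrease to zero and apply monotone convergence. ∎

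**Lemma 2.** *For every $h>0$ there is $T$, depending only on $h,B,d,Q$ and the family $\psi_x$, such that*

$$\left|E\Big[\frac1T\int_0^TF(t,Y_t,x_t)\,dt\ \Big|\ \mathcal F_0\Big]\right|\le\frac{120B}{\kappa}+h$$

*for every process (8) and every Borel $F$ with $|F|\le1$ and $\Pi F(t,y,\cdot)=0$.*

**Proof.** We may assume $120B<\kappa$. Since $F$ can be replaced by $-F$, an upper bound is enough.

*Step 1: the initial distribution.* It suffices to bound the expectation given an event of $\mathcal F_0$ on which $Y_0$ lies in a fixed unit ball. Translate its centre to $0$.

Let $h'=\min(h,1)/4$. Choose $T_0$ so that the conditional law $\mu$ of $x_{T_0}$ satisfies $\sup_A|\mu(A)-\pi(A)|\le h'$. The Hahn decomposition of $\mu-2\pi$ gives a set $X_0$ on which $\mu\le2\pi$, with $\mu(X\setminus X_0)\le2h'$.

Condition further on $x_{T_0}\in X_0$ and move the origin of time to $T_0$. This costs at most $2h'+T_0/T$ and preserves the Markov property and (4). Now the law of $x_t$ is at most $4\pi$ for all $t$, and $E|Y_t|^2\le K(1+t)^2$. It remains to prove, under these assumptions, that

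$$E\int_0^TF(t,Y_t,x_t)\,dt\le\frac{120B}{\kappa}\,T+K\log T,\qquad T\ge2. \tag{9}$$

*Step 2: a lower bound for the exponent.* Put $r=\kappa|\theta|>0$. The inequality $1-\cos nz\le n^2(1-\cos z)$ and (5) give $\operatorname{Re}\psi_x(\theta)\ge(nr-\lambda)/n^2$ for every integer $n\ge1$. Taking $n=\lceil2\lambda/r\rceil$ yields $\operatorname{Re}\psi_x(\theta)\ge r^2/(2r+4\lambda)$. Hence

$$\operatorname{Re}\psi_x(\rho_t\theta)\ge m(\theta):=\frac{r^2}{4(r+4\lambda)},\qquad m(m+\lambda)\ge\frac{\kappa^2|\theta|^2}{25}. \tag{10}$$

The last inequality follows from $m+\lambda\ge\frac3{16}(r+4\lambda)$.

*Step 3: the tilted density.* Let $\|\cdot\|$ be the norm of $L^2(dy\,\pi(dx))$. By Lemma 1 and the Cauchy–Schwarz inequality, for almost every $t$ the pair $(Y_t,x_t)$ has a density with squared norm at most $4E\|g_t\|_{L^2}^2$. Fix $s\in[1,2]$ at which this norm is at most $K$. Put

$$\delta=30B/\kappa<1,\qquad \omega=\lambda\delta^2,\qquad \sigma=\lambda\delta/4,\qquad S_t=\int_s^tF(r,Y_r,x_r)\,dr .$$

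For $t\ge s$, let $f_t$ and $j_t$ be the densities, with respect to $dy\,\pi(dx)$, of

$$E\big[e^{\sigma S_t-\omega(t-s)};\,Y_t\in dy,\,x_t\in dx\big],\qquad E\big[\beta_te^{\sigma S_t-\omega(t-s)};\,Y_t\in dy,\,x_t\in dx\big].$$

They exist for almost every $t$, we have $|j_t|\le Bf_t$, and $\|f_t\|^2$ is integrable on bounded subintervals of $[s,\infty)$. The Fourier transforms in $y$ of these measures have bounded densities with respect to $\pi$ for every $t$.

By (4), $x$ and $Z$ have no common jumps. Itô's formula for the test functions $e^{i\theta\cdot y}\varphi(x)$ gives, for each $\theta$, an equation in $L^2(\pi)$ with bounded operators:

$$\partial_t\hat f=\big(Q^*-\psi_x(\rho_t\theta)-\omega\big)\hat f+i\theta\cdot\hat j+\sigma\widehat{Ff}. \tag{11}$$

*Step 4: the energy estimate.* Since $\Pi F=0$, we have $\Pi(Ff)=\Pi(Ff^\perp)$. Splitting $\hat f=\Pi\hat f+\hat f^\perp$ gives

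$$|\langle\widehat{Ff},\hat f\rangle_\pi|\le\|\widehat{Ff^\perp}\|_\pi\|\hat f\|_\pi+\|\widehat{Ff}\|_\pi\|\hat f^\perp\|_\pi .$$

Put $w=\omega+m(\theta)$ and $\mathcal E=w\|\hat f\|_\pi^2+\lambda\|\hat f^\perp\|_\pi^2$. Take the inner product of (11) with $\hat f$. By (2), (10) and Young's inequality,

$$\partial_t\|\hat f\|_\pi^2+\mathcal E\le\frac{2|\theta|^2}{w}\|\hat j\|_\pi^2+\frac{2\sigma^2}{w}\|\widehat{Ff^\perp}\|_\pi^2+\frac{\sigma^2}{\lambda}\|\widehat{Ff}\|_\pi^2 . \tag{12}$$

We have $\|\hat f\|_\pi^2\le\mathcal E/w$ and $\|\hat f^\perp\|_\pi^2\le\mathcal E/(w+\lambda)$. Also $\omega/w\le2\lambda/(w+\lambda)$, because $\omega\le\min(w,\lambda)$. Therefore

$$\omega\|\hat f\|_\pi^2+\lambda\|\hat f^\perp\|_\pi^2\le\frac{3\lambda}{w+\lambda}\,\mathcal E .$$

Multiply (12) by $\lambda/(w+\lambda)\le1$ and integrate over $t\in[s,T']$ and $\theta\in R^d$. Write $J=\int_s^{T'}(\omega\|f_t\|^2+\lambda\|f_t^\perp\|^2)\,dt<\infty$. Plancherel's theorem and (10) give

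$$\frac J3\le\|f_s\|^2+\Big(\frac{50\lambda B^2}{\kappa^2}+\frac{\sigma^2}\lambda\Big)\int_s^{T'}\|f_t\|^2dt+\frac{2\sigma^2}{\omega}\int_s^{T'}\|f_t^\perp\|^2dt .$$

The two coefficients are $\omega/18+\omega/16$ and $\lambda/8$. So the right side is at most $\|f_s\|^2+J/8$. Letting $T'\to\infty$, we obtain

$$\int_s^\infty\|f_t\|^2dt\le K. \tag{13}$$

*Step 5: return to probabilities.* By (13), there is $t\in[T,T+1]$ with $\|f_t\|\le K$. The Cauchy–Schwarz inequality gives

$$E\big[e^{\sigma S_t-\omega(t-s)};\ |Y_t|\le T^2\big]\le KT^d .$$

Since $t-s\le T$ and $P(|Y_t|>T^2)\le K/T^2$, it follows that

$$P\big\{\sigma S_t>\omega T+(d+1)\log T\big\}\le K/T .$$

Finally, $|S_t|\le T$, $|S_t-\int_0^TF\,dr|\le3$, and $\omega/\sigma=120B/\kappa$. This proves (9). ∎

**Lemma 3.** *Let $du_t=\gamma_t(\beta_t\,dt+dZ_t)$, where $\beta$ is progressively measurable and $|\beta|\le B$. Let $F$ be bounded and Borel with $\Pi F=0$. Assume one of the following.*

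*(a) $F=F(u,x)$ is uniformly continuous in $u$, uniformly in $x$, and $H=0$.*

*(b) $\kappa>0$, $|F(t,u,x)|\le G(u)$ with $G$ bounded and uniformly continuous, and $H=120BG/\kappa$.*

*Then for every $h>0$, with probability 1,*

$$\limsup_{s\to\infty}\ \sup_{t\ge s}\int_s^t\gamma_r\big[F(r,u_r,x_r)-H(u_r)-h\big]dr\le0 .$$

**Proof.** Let $I_n=[nT,(n+1)T]$ and $\bar\gamma_n=\max_{I_n}\gamma$. By (6), $\sum\bar\gamma_n^2<\infty$ and $\gamma_r/\bar\gamma_n\to1$ uniformly on $I_n$. Also $E[\,|u_r-u_{nT}|\mid\mathcal F_{nT}]\le K_T\bar\gamma_n$ for $r\in I_n$.

We claim that, for a suitable $T$ and all large $n$,

$$E\Big[\frac1T\int_{I_n}\big(F-H(u_r)\big)dr\ \Big|\ \mathcal F_{nT}\Big]\le\frac h2 .$$

In case (a), replace $u_r$ by $u_{nT}$, at a cost $o(1)$, and use uniform ergodicity. In case (b), write $F=GF'$ with $|F'|\le1$ and $\Pi F'=0$. Replace $G(u_r)$ by $G(u_{nT})$, again at a cost $o(1)$. Then apply Lemma 2 to $F'$ and $Y_t=u_{nT+t}/\bar\gamma_n$, continued after time $T$ with $\beta=0$ and $\rho=1$. The claim follows.

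Consequently, the integrals $\int_{I_n}\gamma_r[F-H-h]\,dr$ have nonpositive conditional means for large $n$. They are $O(\bar\gamma_n)$, so the series of the centred integrals converges almost surely. Incomplete blocks contribute $O(\bar\gamma_n)$. ∎

**Lemma 4.** *If $|C|\le M$ and $0<4\varepsilon M\le\kappa$, then (7) has a solution for every initial value.*

**Proof.** Let $C^k$ be mollifications of $C$ in $u$, and let $u^k$ be the corresponding strong solutions on a space $\Omega$. The drift parts $U^k=u^k-u_0-\int\gamma\,dZ$ lie in a compact set $\mathcal K$ of Lipschitz paths.

By [14], a subsequence converges stably. This means that there is a probability on $\Omega\times\mathcal K$, with second coordinate $U$, such that $E\Phi(\cdot,U^k)\to E\Phi(\cdot,U)$ for all bounded measurable $\Phi$ continuous in the second argument. Testing with continuous functions of $U|_{[0,s]}$ shows that the Markov property and (4) persist in the enlarged filtration. Put $u=u_0+\int\gamma\,dZ+U$.

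Cut the time axis into intervals on which $\gamma$ changes by at most a factor of 2. Let $I$ be a compact interval in the interior of one of them. Lemma 1 gives, uniformly in $k$,

$$E\int_I|F(r,u_r^k,x_r)|\,dr\le K_I\Big(E\int_I\int_{R^d}|F(r,y,x_r)|^2\,dy\,dr\Big)^{1/2}.$$

This bound passes to $u$, first for bounded $F$ continuous in $y$, and then for Borel $F$ by density.

Apply it to $(C^k-C^l)1_{|y|\le R}$ and $(C-C^l)1_{|y|\le R}$. Together with tightness, it lets us replace $C^k$ by $C^l$ in the equation for $U^k$, let $k\to\infty$, and then let $l\to\infty$. Thus $dU=\varepsilon\gamma C(t,u,x)\,dt$ on $I$. By continuity of $U$, this holds on the whole axis. ∎

**Proof of Theorem 1.** Existence is Lemma 4. By (3) and (6), the martingale $\int\gamma\,(dZ-b\,dt)$ converges. Hence, uniformly in $t\ge s\to\infty$,

$$u_t-u_s-\int_s^t\varepsilon\gamma\,\widehat C(u)\,dr=\int_s^t\gamma\big[\varepsilon(C-\widehat C)+b\big]dr+o(1).$$

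For a unit vector $\xi$, apply Lemma 3(a) to $\xi\cdot b$. Apply Lemma 3(b) to $\varepsilon\,\xi\cdot(C-\widehat C)$, with $B=\varepsilon M$ and $G=2\varepsilon M$, so that $H=\varepsilon\cdot240\,\varepsilon M^2/\kappa$. Finally, let $\xi$ run through a finite set for which $|z|\le(1+h)\max_\xi\xi\cdot z$ for all $z$, and take $h$ small. ∎

**Proof of Theorem 2.** In Itô's formula for $V(u_t)$, the martingale term is bounded in $L^2$. The second order terms have expected total variation at most $K\int\gamma^2dt$. So, uniformly in $t\ge s\to\infty$,

$$V(u_t)-V(u_s)\le\int_s^t\gamma\,[-\varepsilon W+F_0+F_1]\,dr+o(1),$$

where $F_0=\nabla V\cdot(\varepsilon C_0+b)$ and $F_1=\varepsilon\nabla V\cdot C_1$.

Lemma 3(a) applies to $F_0$. If $L=0$, then $F_1=0$ and we put $c=\varepsilon$. Otherwise Lemma 3(b) applies to $F_1$ with $G=\varepsilon LW$, and we put $c=\varepsilon(1-120\,\varepsilon ML/\kappa)>0$. For every $h>0$, almost surely,

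$$V(u_t)-V(u_s)\le-\int_s^t\gamma_r\,[cW(u_r)-h]\,dr+o(1). \tag{14}$$

Fix $\delta>0$ and choose $h$ so that $cW\ge2h$ on $\{V\ge\delta\}$. Since $V\ge0$ and $\int\gamma\,dt=\infty$, the path visits $\{V<\delta\}$ at arbitrarily large times. Apply (14) with $s$ approaching the last such visit up to time $t$. This gives $\limsup V(u_t)\le\delta$. Therefore $V(u_t)\to0$, and so $u_t\to0$. ∎

**Remark.** Suppose that the inequalities in C1–C3 hold only for $u$ in a Borel set $\mathcal D$. Then Theorem 2 remains valid on the event that the path eventually stays in $\mathcal D$. To see this, fix an integer $n$, multiply the drift after time $n$ and the function $F_1$ by $1_{\mathcal D}$, and repeat the proof. The modified process coincides with $u$ if $u_t\in\mathcal D$ for all $t\ge n$.

**Proof of Theorem 3.** We build an oscillating regression in which the two states that pull towards the root are slowed down, while the other states move freely.

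Only the product $\varepsilon C$ enters (7). It is therefore enough to assume $\varepsilon>K'\kappa$, where $K'=\max(1,\bar q/\lambda)$, and to construct $C$ bounded by a constant $M_0$ depending only on $\min\pi$. Rescaling then gives the theorem with $K_0=M_0K'$.

*Step 1: the frequency.* By (5), there are a state, which we call 1, a vector $\theta=\vartheta\xi$ with $\vartheta>0$ and $|\xi|=1$, and a real $\tau$ such that

$$\lambda+|\psi_1(\theta)-i\tau|<\varepsilon\vartheta/K' .$$

In general we take $\tau=\operatorname{Im}\psi_1(\theta)$. If $\varepsilon>K'\kappa^+$, we take $\tau=0$. Put $r_x=|\psi_x(\theta)-i\tau|/(\varepsilon\vartheta)$. Then $r_1\le1$ and $\bar q\le\varepsilon\vartheta$.

On smooth functions $p(\phi)=\sum p_ne^{in\phi}$ on the circle, the generator of $\theta\cdot Z_t+\tau t$ in the state $x$ is

$$\mathcal L_x^\theta p=-\sum_n\big(\psi_x(n\theta)-in\tau\big)p_ne^{in\phi}.$$

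The square root of the modulus of a Lévy exponent is subadditive [15, §7]. Hence

$$|\mathcal L_x^\theta p|\le\varepsilon\vartheta\,r_x\sum_n n^2|p_n| . \tag{15}$$

*Step 2: the profile and its corrector.* Pick another state and call it 2. Put $\pi_i=\pi(i)$ for $i=1,2$, and $\pi_0=1-\pi_1-\pi_2>0$. For an amplitude $A\ge1$, let

$$c(\phi,1)=-\frac{A(1+2\cos\phi)}{\pi_1},\qquad c(\phi,2)=-\frac{A(1-2\cos\phi)}{\pi_2},\qquad c(\phi,x)=\frac{2A}{\pi_0}\quad(x\ne1,2).$$

Then $\Pi c=0$. For a function $p(\phi,x)$, a number $|h|\le1$ and a real $z$, define

$$D(\phi,x,h,z)=(c+h)(1+e^z\partial_\phi p)+\frac{\mathcal L_x^{e^z\theta}p+Qp}{\varepsilon\vartheta}.$$

We shall choose $A$ and $p$ so that

$$D(\phi,x,h,0)\ge\underline D(x)\quad\text{for all }\phi,h,\qquad \Pi\underline D\ge1. \tag{16}$$

Fix a smooth function $k$ on the circle with mean 1, $0\le k\le4$, and support in $\{\cos\phi\le-1/2\}$. Let $p^*$ be a periodic primitive of $k-1$, and put $K_*=\sum(1+n^2)|p_n^*|\ge1$. Set

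$$A_0=5+3K_*,\qquad R=8A_0^2/\pi_2^2 .$$

All the choices below satisfy $|p|\le K_*$, so $|Qp|\le2K_*\varepsilon\vartheta$.

For $x\ne1,2$, take $p=0$. This gives $\underline D(x)=2A/\pi_0-1-2K_*$.

For $x=1$, take $p=p^*$. Since $c(\cdot,1)\ge0$ on the support of $k$, inequality (15) gives $\underline D(1)=-4-3K_*$.

For $x=2$ there are two cases.

- If $r_2\le R$, take $p^*$ shifted by half a period. In the same way, $\underline D(2)=-4-(R+2)K_*$. Then (16) holds with $A=5+(R+2)K_*$.
- If $r_2>R$, take $A=A_0$ and
$$p(\phi,2)=\frac{2A\varepsilon\vartheta}{\pi_2}\operatorname{Re}\frac{e^{i\phi}}{\psi_2(\theta)-i\tau}.$$
Then $\mathcal L_2^\theta p/(\varepsilon\vartheta)$ cancels the cosine in $c(\cdot,2)$. Moreover $|p|,|\partial_\phi p|\le2A/(\pi_2R)$, so $|(c+h)\partial_\phi p|\le1$. Thus $\underline D(2)=-A/\pi_2-2-2K_*$, and $\Pi\underline D\ge A-4-3K_*=1$.

This proves (16). By continuity, there is $\delta\in(0,1)$ such that $D\ge\underline D-1/2$ for $|z|\le\delta$.

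*Step 3: the regression function.* Let $\zeta:R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put

$$C(t,u,x)=-\frac{u}{\sqrt{1+|u|^2}}+\zeta(\xi\cdot u)\,c\big(e^{\xi\cdot u}+\tau t,\,x\big)\,\xi . \tag{17}$$

Conditions C1–C3 hold with

$$V=\sqrt{1+|u|^2}-1,\qquad W=\frac{|u|^2}{1+|u|^2},\qquad C_0=0,$$

and with any $M_0\ge1+\sup|c|$ and $L_0\ge2\sup|c|$. These constants can be chosen in terms of $\min\pi$ alone. Since $C$ is smooth and bounded, (7) has a unique strong solution.

*Step 4: a moving barrier.* Put

$$y_t=\xi\cdot u_t,\qquad \ell_t=\log(\vartheta/\gamma_t),\qquad z_t=y_t-\ell_t,\qquad \phi_t=e^{y_t}+\tau t .$$

Then $\gamma_te^{y_t}=\vartheta e^{z_t}$ and $\ell_t\to\infty$. Also $\ell_t'=o(\gamma_t)$, because $a'/a^2\to0$. By the balance condition there is $\chi$ with $Q\chi=\varepsilon(\Pi\underline D-\underline D)-\xi\cdot b$. Define

$$\Xi_t=z_t+\gamma_t\big(p(\phi_t,x_t)/\vartheta+\chi(x_t)\big).$$

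Let $t$ be large and $|z_{t-}|\le\delta$. An impulse $v$ changes the phase by $\vartheta e^{z}(e^{\gamma\xi\cdot v}-1)/\gamma$. Replacing this increment by $e^z\theta\cdot v$ changes $p$ by at most $K\gamma|v|^2$. This follows from Taylor's formula if $\gamma|v|\le1$, and from the boundedness of $p$ otherwise. The corresponding error in the Gaussian term is $O(\gamma)$.

By Itô's formula, the drift of $\Xi$ in this zone is therefore

$$\gamma_t\big[\varepsilon D(\phi_t,x_t,\xi\cdot\widehat C(u_t),z_t)+\xi\cdot b(x_t)+Q\chi(x_t)+o(1)\big]\ge\gamma_t\big[\varepsilon/2+o(1)\big].$$

The $o(1)$ has a deterministic bound. In the same zone, an impulse $v$ changes $\Xi$ by at most $K\gamma|v|$, and a switch changes it by at most $K\gamma$. So the predictable quadratic variation of its martingale part grows at a rate at most $K\gamma_t^2$.

Choose $t_0$ so large that, for $t\ge t_0$, we have $\ell_t\ge3$, $|\Xi_t-z_t|\le\delta/16$, and the drift is nonnegative in the zone. Let $N_t$ be the integral over $(t_0,t]$ of $1\{|z_{r-}|\le\delta\}$ against the martingale part of $\Xi$. Consider the event

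$$\Big\{z_{t_0}\ge0,\quad \sup_{t\ge t_0}|N_t|\le\delta/8,\quad \sup_{t>t_0}|y_t-y_{t-}|\le\delta/8\Big\}. \tag{18}$$

By the Doob and Chebyshev inequalities, its probability is at least

$$1-K\delta^{-2}\int_{t_0}^\infty\gamma_t^2\,dt-P\{y_{t_0}<\ell_{t_0}\}.$$

This is arbitrarily close to 1 if we first take $t_0$ large and then $y_0$ large.

Suppose that, on (18), there is a first time $t_2>t_0$ with $z_{t_2}\le-3\delta/4$. Let $t_1=\sup\{t\in[t_0,t_2]:z_t\ge0\}$. Then $z_{t_1}\ge-\delta/8$, and $|z_{r-}|\le\delta$ for $r\in(t_1,t_2]$. Hence

$$z_{t_2}\ge z_{t_1}+N_{t_2}-N_{t_1}-\delta/8\ge-\delta/2,$$

a contradiction. So $y_t\ge\ell_t-\delta\to\infty$ on (18), which proves (i). If $\tau=0$, the function (17) is autonomous, which proves (ii).

Under the assumptions of (iii), $\psi_x(\theta)=\int(1-e^{i\theta\cdot v})\,\Gamma(dv;x)=o(|\theta|)$ by dominated convergence. Fix $\xi$ and the states 1, 2, and take $\tau=0$. For any $\varepsilon$, a large $\vartheta$ gives $r_1,r_2\le1$ and $\bar q\le\varepsilon\vartheta$. The first case of Step 2 then applies, and (17) depends on neither $\vartheta$ nor $\varepsilon$. ∎

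**Conclusions.** Under (3) and (6), impulses with $\kappa>0$ can replace smoothness of a bounded regression function. The drift error is then $O(\varepsilon/\kappa)$, and C1–C3 give convergence below an explicit threshold. For finite irreducible chains with at least three states and fixed $M$ and $L\ge L_0$, the critical value of the small parameter has the order $\kappa$. It is set by the state with the least active impulses. For such chains with compound Poisson impulses, divergence is possible at every $\varepsilon$, even for one smooth bounded autonomous regression function. We have not determined the threshold for two-state chains, nor for autonomous regression when $\kappa^+$ is much larger than $\kappa$.
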